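# A Short Proof of Efficiency for Three-Stage PCA under Explicit Sampling Schemes

Claude

*Autonomous unpublished manuscript*

## Abstract

Sarkar, Rayapolu and Chattopadhyay (2026) proposed a three-stage rule for choosing the sample size in principal component analysis when each observation costs $c$. We give a short, self-contained proof of its efficiency, based on a deterministic expansion of the residual variance and on Wald's identities. No matrix concentration inequality is used. First-order efficiency is proved under only three of the original assumptions: sub-Gaussian data with a top eigenvalue of constant order, a gap at the explained-variance threshold, and a nonincreasing residual variance with a positive limit. Adding the original eigengap and flatness conditions, we show that the expected sample size is within $O(1)$ of the oracle and that the regret is $O(c)$. These two bounds depend on how samples of different sizes are related, which the original model leaves open when the covariance varies with the sample size. We prove them for a single data stream, for independent samples, and for retained units that acquire new coordinates or drift slowly. An example shows that both can fail if the relation is unrestricted.

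## 1. Introduction

Principal component analysis (PCA) compresses multivariate data by keeping enough leading directions to explain a prescribed share of the variance. When observations are expensive, the analyst must also decide how many to collect. The best number depends on the variance that the compression discards, so it has to be estimated while sampling is under way.

Two bodies of work bear on this decision. The first is sequential estimation. Hall (1981) showed that three rounds of sampling can combine the convenience of a two-stage design with the efficiency of a fully sequential one. Lohr (1990) treated multivariate triple sampling, and AlMahmeed et al. (1998) treated exponential families, where the estimator and the sample size are dependent. For PCA, Chattopadhyay and Banerjee (2022) introduced a cost-compression risk and a two-stage rule. The second body of work controls empirical principal subspaces by perturbation arguments (e.g., Zwald and Blanchard, 2006; Vu and Lei, 2013; Reiß and Wahl, 2020).

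The closest work is Sarkar, Rayapolu and Chattopadhyay (2026), abbreviated SRC, to whom the procedure and the efficiency statements studied here are due. Their Theorems 1–3 concern first-order efficiency, and their main results, Theorems 4–5, concern second-order efficiency. Their argument uses the Hanson–Wright and Bernstein inequalities and the operator-norm bounds of Koltchinskii and Lounici (2017). We know of no other proof.

Our proof rests on three observations. First, the assumptions bound the trace of the covariance, so elementary moments in a Euclidean norm suffice. Second, a single event controls all sample sizes beyond the pilot, which gives the whole first-order theory. Third, the two updates have the same form, so one application of Wald's identities to each gives the second-order theory.

Theorem 1 recovers SRC's Theorems 1–3 under fewer assumptions. Theorem 2 gives the conclusions of their Theorems 4–5 with no further condition on the populations, but it names the sampling scheme. The four schemes covered include their algorithm as written and three in which the dimension and covariance vary with the sample size. Proposition 1 shows that some such specification is necessary.

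Section 2 describes the model and the oracle, and Section 3 the procedure and the sampling schemes. Section 4 states the results, and Section 5 concludes. Appendix A proves the main results from three supporting lemmas, which are proved in Appendix B.

### 1.1. Notation and definitions

The letter $C$ denotes a positive constant that does not depend on the cost, the sample size or the dimension. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean and Frobenius norms. A positive semidefinite matrix $S$ has eigenvalues $\lambda_1(S)\ge\lambda_2(S)\ge\cdots$, continued by zeros, and $f_j(S)=\sum_{i\le j}\lambda_i(S)$. All projections are orthogonal.

We use two classical facts. *Ky Fan's principle* says that $f_j(S)$ is the maximum of $\operatorname{tr}(\Pi S)$ over projections $\Pi$ of rank at most $j$. *Wald's identities* concern a random walk $M_n$ in a Euclidean space, adapted to a filtration $(\mathcal F_n)$, whose steps are i.i.d., centered, square integrable and independent of the past. For bounded stopping times $\sigma\le\tau$, optional stopping gives

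$$
\mathbb E[M_\tau\mid\mathcal F_\sigma]=M_\sigma,\qquad \mathbb EM_\sigma=0,\qquad \mathbb E\|M_\sigma\|^2=\mathbb E\|M_1\|^2\,\mathbb E\sigma. \tag{1.1}
$$

## 2. Statistical Framework and Oracle Benchmark

### 2.1. Statistical setup and PCA targets

For each $n$, the sample of size $n$ consists of i.i.d. centered vectors $X_{1,n},\dots,X_{n,n}\in\mathbb R^{p_n}$ with covariance $\Sigma_n$. All samples are defined on one probability space, and $S_n=n^{-1}\sum_{i\le n}X_{i,n}X_{i,n}^\top$. Fix $\eta\in(0,1)$ and put

$$
k(S)=\min\{j\ge1:f_j(S)\ge\eta\operatorname{tr}S\},\qquad V(S)=\operatorname{tr}S-f_{k(S)}(S).
$$

The retained population dimension is $k_n=k(\Sigma_n)$. The population and sample residual variances are $\xi_n=V(\Sigma_n)$ and $V_n=V(S_n)$.

### 2.2. Cost-compression loss and risk

Fix $A>0$. The risk of a random sample size $N$ and the population risk at $n$ are

$$
R_N=\mathbb E\Big[\frac{AV_N}{N}+cN\Big],\qquad R_n^\star=\frac{A\xi_n}{n}+cn.
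$$

The oracle $n_0=n_0(c)$ is the smallest minimizer of $R_n^\star$, which exists because $R_n^\star\ge cn$. We set $a=\sqrt{A/c}$, so that $c\downarrow0$ means $a\to\infty$. Both risks will be analyzed through the identity

$$
\frac{a^2v}{x}+x=2a\sqrt v+\frac{(x-a\sqrt v)^2}{x},\qquad x>0,\ v\ge0. \tag{2.1}
$$

### 2.3. Oracle characterization

The assumptions below are those of SRC, whose labels we keep. The first three are used throughout.

- **(AN1)** For constants $\kappa,\sigma_0>0$, we have $\kappa\le\lambda_1(\Sigma_n)\le\kappa^{-1}$ and $X_{1,n}=\Sigma_n^{1/2}Y_{1,n}$, where $Y_{1,n}$ is isotropic with sub-Gaussian norm at most $\sigma_0$.
- **(AN2)** The sequence $\xi_n$ is nonincreasing, with limit $\xi>0$.
- **(AN4)** For a constant $g_0>0$, we have $f_{k_n-1}(\Sigma_n)\le(\eta-g_0)\operatorname{tr}\Sigma_n$ and $f_{k_n}(\Sigma_n)\ge(\eta+g_0)\operatorname{tr}\Sigma_n$.

The other three are needed only at second order.

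- **(BN1)** $\xi_{n_0-1}/\xi_{n_0}=1+O(n_0^{-2})$.
- **(BN2)** For a constant $\gamma>0$, we have $\lambda_{k_n}(\Sigma_n)-\lambda_{k_n+1}(\Sigma_n)\ge\gamma$.
- **(CN1)** For some $\alpha\in(1-\rho,1)$, with $\rho$ as in Section 3, both $\xi_{\lfloor(1-\alpha)n_0\rfloor}$ and $\xi_{\lceil(1+\alpha)n_0\rceil}$ equal $\xi_{n_0}\{1+O(n_0^{-1})\}$.

Subtracting the inequalities in (AN4) gives $\lambda_{k_n}(\Sigma_n)\ge2g_0\operatorname{tr}\Sigma_n$. With (AN1), this yields

$$
k_n\le\frac1{2g_0},\qquad \kappa\le\operatorname{tr}\Sigma_n\le\frac1{2g_0\kappa}. \tag{2.2}
$$

We write $b=a\sqrt{\xi_{n_0}}$ and $e_n=V_n-\xi_{n_0}$. Let $J$ be the set of integers in $[(1-\alpha)n_0,(1+\alpha)n_0]$.

**Lemma 1.** *Under (AN2), $n_0\sim a\sqrt\xi$ and $R_{n_0}^\star/c\sim2a\sqrt\xi$. If (BN1) also holds, then $n_0=b+O(1)$ and $R_{n_0}^\star/c=2b+O(1/a)$.*

## 3. Three-Stage PCA Procedure

Fix $\rho\in(0,1)$ and $\delta>1$. The pilot, intermediate and final sample sizes of SRC are

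$$
m=\lceil a^{1/\delta}\rceil,\qquad T=\max\{m,\lceil\rho a\sqrt{V_m}\rceil\},\qquad N=\max\{T,\lceil a\sqrt{V_T}\rceil\}. \tag{3.1}
$$

The law of $N$ depends on the joint law of the samples, whereas the assumptions describe one sample at a time. We consider four ways to complete the model.

- **(S1) Single stream.** $X_{i,n}=X_i$ for one i.i.d. sequence $(X_i)$.
- **(S2) Independent samples.** The samples of different sizes are independent.
- **(S3) Added coordinates.** The dimensions $p_n$ are nondecreasing, and $X_{i,n}$ consists of the first $p_n$ coordinates of the $i$th member of an i.i.d. sequence in $\mathbb R^{\mathbb N}$.
- **(S4) Slow drift.** The units $(X_{i,n})_{n\ge1}$, $i=1,2,\dots$, are i.i.d., and $\max_{n\in J}\mathbb E\|X_{1,n}-X_{1,n_0}\|^4=O(n_0^{-4})$. Shorter vectors are padded with zeros.

Scheme (S1) is SRC's Algorithm 1 read literally, with new observations appended to unchanged old ones. Scheme (S2) accommodates every sequence of populations allowed by their assumptions. Schemes (S3) and (S4) retain the old units while their measurements change, and the rate in (S4) is the one that (CN1) imposes on $\xi_n$.

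Under (S2), let $\mathcal F_n$ be generated by the samples of size at most $n$. Otherwise, let it be generated by the first $n$ units. In each case $V_n$ is $\mathcal F_n$-measurable.

## 4. Asymptotic Efficiency of the Three-Stage PCA Procedure

### 4.1. First-order efficiency

At first order the sampling scheme plays no role, and SRC's conditions (AN3), (A1), (A2) and (B1) need not be assumed.

**Theorem 1.** *Assume (AN1), (AN2) and (AN4). For any joint law of the samples, as $c\downarrow0$,*

$$
N/n_0\to1\ \text{almost surely},\qquad \mathbb EN/n_0\to1,\qquad R_N/R_{n_0}^\star\to1.
$$

### 4.2. Second-order efficiency

The main result replaces these ratios by differences.

**Theorem 2.** *Assume (AN1), (AN2), (AN4), (BN1), (BN2) and (CN1). Under any one of (S1)–(S4), as $c\downarrow0$,*

$$
|\mathbb EN-n_0|=O(1),\qquad |R_N-R_{n_0}^\star|=O(c).
$$

**Remark 1.** Under (S1), conditions (BN1) and (CN1) are automatic. The constants in the proof then depend only on $\kappa,\sigma_0,g_0,\gamma,\rho,\delta$ and a lower bound for $\xi$. Hence the law of the stream may change with $c$, and its dimension may grow at any rate, provided these quantities stay fixed.

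The sampling scheme cannot be omitted from Theorem 2, even when all units are retained.

**Proposition 1.** *Let $\eta=1/2$, and fix $A$, $\rho$ and $\delta$. There are bounded i.i.d. isotropic vectors $Y_i\in\mathbb R^2$ and matrices $\Sigma_n$, each with eigenvalues $3$ and $1$, such that $X_{i,n}=\Sigma_n^{1/2}Y_i$ satisfies all the assumptions of Section 2.3, but*

$$
\limsup_{c\downarrow0}\,(\mathbb EN-n_0)=\infty,\qquad \limsup_{c\downarrow0}\,(R_N-R_{n_0}^\star)/c=\infty.
$$

Here $\xi_n\equiv1$ and $m=o(n_0)$, so SRC's remaining labeled conditions hold as well.

### 4.3. Comparison with the earlier proof

SRC use five supporting lemmas, which treat the trace, the selected dimension, the residual variance, its bias and the intermediate sample size. Here one deterministic lemma and one moment computation replace the fixed-sample estimates. Exceptional events are handled once, in (A.1).

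The new proof also supplies two steps that the earlier one needs. SRC apply fixed-sample bounds after conditioning on $T$ or $N$. This is valid under (S2), but with retained observations the conditioning changes the law of the sample. Lemma 4 accounts for that dependence. In addition, their proof of Theorem 5 bounds one part of the regret by $A\xi_m/m^2$, which has order $c^{1/\delta}$ rather than $c$. Lemma 4 gives the required order.

Several ingredients are borrowed. The comparison of $n_0$ with its neighbors follows SRC. Inequality (B.1) is the curvature inequality of Vu and Lei (2013), and SRC use it in the same way to bound the fixed-sample bias. Conditioning on the preceding stage is standard in triple sampling (e.g., Hall, 1981; Lohr, 1990), as are truncation and Wald's identities in sequential analysis generally.

## 5. Concluding Remarks and Future Directions

The proof shows why a small pilot does no harm at second order. A pilot of size $m$ gives $T$ a relative error of order $m^{-1/2}$, and it contributes a term of order $\sqrt m/n_0$ to $V_T$. The selection bias is controlled by their product, in which $m$ cancels.

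The schemes (S1)–(S4) are sufficient for the second-order bounds, and we do not claim that they are exhaustive. A characterization of the joint laws for which the bounds hold remains to be found.

## Appendix A. Proofs of Main Results

Throughout the appendices, $a$ is sufficiently large.

### A.1. Proof of Lemma 1

Take $n=\lceil a\sqrt\xi\rceil$. By (2.1) and $\xi_{n_0}\ge\xi$,

$$
2a\sqrt\xi+\frac{(n_0-a\sqrt\xi)^2}{n_0}\le\frac{R_{n_0}^\star}{c}\le\frac{R_n^\star}{c}=2a\sqrt\xi+o(a).
$$

Thus $x=n_0/(a\sqrt\xi)$ satisfies $(x-1)^2/x\to0$, and both equivalences follow.

By monotonicity of $\xi_n$, the inequality $R_{n_0}^\star\le R_{n_0+1}^\star$ gives $b^2\le n_0(n_0+1)$. Under (BN1), $a^2\xi_{n_0-1}=b^2+O(1)$, so $R_{n_0}^\star\le R_{n_0-1}^\star$ gives $n_0(n_0-1)\le b^2+O(n_0)$. Hence $n_0=b+O(1)$, and (2.1) gives the last claim. ∎

### A.2. Proof of Theorem 1

Let $D_j=\sup_{n\ge j}|V_n-\xi_n|$ and $W=a^2V_N/N+N$, so that $R_N=c\,\mathbb EW$. By Lemma 3, the nonincreasing sequence $D_j$ tends to zero almost surely. Hence $V_n\to\xi$ almost surely. Since $N\ge T\ge m\to\infty$ and $m=o(a)$, the definitions (3.1) give

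$$
T/a\to\rho\sqrt\xi,\qquad N/a\to\sqrt\xi,\qquad W/a\to2\sqrt\xi\qquad\text{almost surely}.
$$

Fix $\epsilon\in(0,\xi)$ and let $G=\{|V_n-\xi|\le\epsilon\text{ for all }n\ge m\}$. Then $G^c\subset\{D_m>\epsilon/2\}$. Since $m\ge a^{1/\delta}$, Lemma 3 and Markov's inequality give $\mathbb P(G^c)=O(a^{-q})$ for every $q$. Also $D_1\in L^2$, so the Cauchy–Schwarz inequality gives

$$
\mathbb E\big[a^2(1+D_1)\mathbf 1_{G^c}\big]=o(1). \tag{A.1}
$$

We always have $N\le W\le Ca^2(1+D_1)$, and on $G$ we have $W\le Ca$. Bounded convergence on $G$, together with (A.1), yields $\mathbb EN/a\to\sqrt\xi$ and $\mathbb EW/a\to2\sqrt\xi$. Lemma 1 completes the proof. ∎

### A.3. Proof of Theorem 2

*Truncation.* Let $\phi(v)$ be the square root of the point of $[\xi-\epsilon,\xi+\epsilon]$ nearest to $v$. Define

$$
T'=\lceil\rho a\phi(V_m)\rceil,\qquad N'=\lceil a\phi(V_{T'})\rceil,\qquad W'=a^2V_{N'}/N'+N'.
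$$

Since $1-\alpha<\rho<1$ and $n_0\sim a\sqrt\xi$, we can fix $\epsilon$ so small that $m<T'<N'$ and $T',N'\in J$ for every outcome. On $G$ we have $(T',N',W')=(T,N,W)$, and everywhere $N'\le W'\le Ca^2(1+D_1)$. By (A.1),

$$
\mathbb EN=\mathbb EN'+o(1),\qquad R_N/c=\mathbb EW'+o(1).
$$

*The two updates.* The function $\phi$ is Lipschitz, so Lemma 3 gives

$$
\mathbb E\big(T'-\rho a\sqrt{\xi_m}\big)^2\le C\{1+a^2\,\mathbb E(V_m-\xi_m)^2\}=O(a^2/m).
$$

Lemma 4 therefore applies with $(\sigma,\tau,t)=(m,T',\rho a\sqrt{\xi_m})$. It shows that $\mathbb Ee_{T'}$ and $\mathbb Ee_{T'}^2$ are $O(1/a)$. In turn,

$$
\mathbb E(N'-b)^2\le C(1+a^2\,\mathbb Ee_{T'}^2)=O(a). \tag{A.2}
$$

So Lemma 4 applies again, with $(\sigma,\tau,t)=(T',N',b)$, and $\mathbb Ee_{N'}$ and $\mathbb Ee_{N'}^2$ are $O(1/a)$.

*Sample size.* For all real $x$,

$$
\Big|\phi(\xi_{n_0}+x)-\sqrt{\xi_{n_0}}-\frac{x}{2\sqrt{\xi_{n_0}}}\Big|\le Cx^2.
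$$

This follows from Taylor's theorem when $|x|\le\epsilon/2$ and from the Lipschitz bound otherwise. Taking $x=e_{T'}$ gives

$$
\mathbb EN=b+\frac{a^2}{2b}\,\mathbb Ee_{T'}+O(1). \tag{A.3}
$$

*Risk.* By (2.1),

$$
W'=2b+\frac{a^2}{b}e_{N'}+\frac{(N'-b)^2}{N'}-\frac{a^2}{bN'}e_{N'}(N'-b).
$$

Both $b$ and $N'$ lie between fixed positive multiples of $a$. By (A.2) and Cauchy–Schwarz, the last two terms have bounded expectations. Hence

$$
R_N/c=2b+\frac{a^2}{b}\,\mathbb Ee_{N'}+O(1). \tag{A.4}
$$

The middle terms on the right of (A.3) and (A.4) are $O(1)$, so Lemma 1 gives both claims. ∎

### A.4. Proof of Proposition 1

Let $Y_i$ be uniform on $\{(\pm\sqrt2,0),(0,\pm\sqrt2)\}$. Then $U_n=\sum_{i\le n}(Y_{i2}^2-1)$ is a simple symmetric random walk. Put $t_j=2^{j!}$. Set $s_n=-1$ if $\sqrt\rho\,t_j<n\le t_j$ for some $j$, and $s_n=1$ otherwise. Take $\Sigma_n=\operatorname{diag}(2+s_n,2-s_n)$.

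The assumptions hold with $k_n=\xi_n=1$, $g_0=1/4$ and $\gamma=2$, and $b=a$. With $x_n=s_nU_n/n$, the eigenvalues of $S_n$ are $1+x_n$ and $3-3x_n$, and $V_n$ is the smaller of them. Thus

$$
|e_n|\le3|x_n|,\qquad |e_n-x_n|=(4x_n-2)_+\le2x_n^2.
$$

By (1.1), $\mathbb Ex_{T'}^2$ and $\mathbb Ex_{N'}^2$ are $O(1/a)$, and hence so are $\mathbb Ee_{T'}^2$ and $\mathbb Ee_{N'}^2$. The derivation of (A.3) and (A.4) used the sampling scheme only through these two bounds, so both expansions remain valid.

Take $(\sigma,\tau)=(m,T')$ along $a=t_j/\rho$, or $(\sigma,\tau)=(T',N')$ along $a=t_j$. It suffices to show that $a\,\mathbb Ee_\tau\to\infty$ in each case. In both, $\tau=\lceil t_j\phi(V_\sigma)\rceil$. For small fixed $\epsilon$ and large $j$,

$$
t_{j-1}<\sigma\le\sqrt\rho\,t_j<\tau\le2t_j\le\sqrt\rho\,t_{j+1}.
$$

So $s_\sigma=1$, and $s_\tau=1$ exactly when $V_\sigma>1$, that is, when $0<U_\sigma<2\sigma/3$. It follows that $s_\tau U_\sigma=|U_\sigma|$ unless $U_\sigma\ge2\sigma/3$. By Hoeffding's inequality, this exception has probability at most $\sum_{n\ge m}\exp(-2n/9)=o(1/a)$. Conditioning on the first $\sigma$ units now gives

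$$
a\,\mathbb Ee_\tau=a\,\mathbb E[s_\tau U_\sigma/\tau]+O(1)\ge C^{-1}\,\mathbb E|U_\sigma|-C.
$$

Since $|U_n|$ is a submartingale, $\mathbb E|U_\sigma|\ge\mathbb E|U_m|\to\infty$. ∎

## Appendix B. Proofs of Supporting Lemmas

Let $P_n$ project onto $k_n$ leading eigenvectors of $\Sigma_n$. For a $p_n\times p_n$ matrix $H$, put

$$
\ell_n(H)=\operatorname{tr}\{(I-P_n)H\},\qquad |H|_n^2=\|H\|_F^2+\ell_n(H)^2.
$$

The norm $|\cdot|_n$ comes from an inner product, and $|uv^\top|_n\le\sqrt2\,\|u\|\,\|v\|$. Write $\Delta_n=|S_n-\Sigma_n|_n$ and $\Lambda_n=\ell_n(S_n-\Sigma_n)$.

**Lemma 2.** *Assume (AN1) and (AN4). For every positive semidefinite $S=\Sigma_n+H$,*

$$
|V(S)-\xi_n|\le C|H|_n.
$$

*If (BN2) also holds, then $|V(S)-\xi_n-\ell_n(H)|\le C|H|_n^2$.*

*Proof.* Write $\Sigma,P,k$ for $\Sigma_n,P_n,k_n$, and let $h=|H|_n$. A projection of rank $j$ has Frobenius norm $\sqrt j$. Ky Fan's principle and the identity $\operatorname{tr}H=\ell_n(H)+\operatorname{tr}(PH)$ therefore give

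$$
|f_j(S)-f_j(\Sigma)|\le\sqrt k\,h\quad(j\le k),\qquad |\operatorname{tr}H|\le(1+\sqrt k)h.
$$

By (AN4) and (2.2), there is a constant $d>0$ such that $k(S)=k$ whenever $h<d$.

If $h\ge d$, then $|V(S)-\xi_n|+|\ell_n(H)|\le\operatorname{tr}S+\operatorname{tr}\Sigma+h\le C(1+h)$, which implies both claims. If $h<d$, then $V(S)=\operatorname{tr}S-f_k(S)$, and the display above gives the first claim.

For the second, let $\Pi$ be any projection of rank $k$, and put $w=k-\operatorname{tr}(P\Pi)=\frac12\|\Pi-P\|_F^2$. In the eigenbasis of $\Sigma$, the first $k$ diagonal entries of $\Pi-P$ are nonpositive with sum $-w$. The others are nonnegative with sum $w$. Hence (BN2) gives

$$
\operatorname{tr}\{(\Pi-P)\Sigma\}\le-\frac\gamma2\|\Pi-P\|_F^2. \tag{B.1}
$$

Now let $\Pi$ project onto $k$ leading eigenvectors of $S$. Then $\xi_n+\ell_n(H)-V(S)=\operatorname{tr}\{(\Pi-P)S\}$, and

$$
0\le\operatorname{tr}\{(\Pi-P)S\}\le h\|\Pi-P\|_F-\frac\gamma2\|\Pi-P\|_F^2\le\frac{h^2}{2\gamma}.\qquad∎
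$$

**Lemma 3.** *Assume (AN1) and (AN4). For every integer $r\ge1$, both $\mathbb E\Delta_n^{2r}$ and $\mathbb E|V_n-\xi_n|^{2r}$ are at most $C_rn^{-r}$. For $r\ge2$,*

$$
\mathbb E\sup_{n\ge j}|V_n-\xi_n|^{2r}\le C_rj^{1-r}.
$$

*Proof.* In an eigenbasis $(u_j)$ of $\Sigma_n$, we have $\|X_{1,n}\|^2=\sum_j\lambda_j(\Sigma_n)\langle Y_{1,n},u_j\rangle^2$. By Minkowski's inequality, (AN1) and (2.2), each moment of $\|X_{1,n}\|$ is bounded uniformly in $n$. The same then holds for $|\zeta_i|_n$, where $\zeta_i=X_{i,n}X_{i,n}^\top-\Sigma_n$.

Expand $(n\Delta_n)^{2r}=|\sum_{i\le n}\zeta_i|_n^{2r}$ into products of $r$ inner products. A product in which some index occurs exactly once has mean zero. The others involve at most $r$ distinct indices, so there are at most $C_rn^r$ of them. Each has mean at most $\mathbb E|\zeta_1|_n^{2r}$ by Hölder's inequality. This proves the first bound. Lemma 2 gives the second, and summing over $n\ge j$ gives the third. ∎

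**Lemma 4.** *Assume the conditions of Theorem 2. Let $\sigma$ be a stopping time, and let $\tau$ be $\mathcal F_\sigma$-measurable with $\sigma<\tau$ and $\tau\in J$. Suppose that $\mathbb E\sigma\cdot\mathbb E(\tau-t)^2=O(a^2)$ for some nonrandom $t\ge a/C$. Then $\mathbb Ee_\tau^2=O(1/a)$ and $\mathbb Ee_\tau=O(1/a)$.*

*Proof.* By (CN1) and monotonicity, $\xi_n=\xi_{n_0}+O(1/a)$ uniformly on $J$. Lemma 2 gives

$$
|e_\tau|\le C(\Delta_\tau+1/a),\qquad |e_\tau-\Lambda_\tau|\le C(\Delta_\tau^2+1/a). \tag{B.2}
$$

It therefore suffices to show that $\mathbb E\Delta_\tau^2$ and $\mathbb E\Lambda_\tau$ are $O(1/a)$. Note that $\{\tau=n\}=\bigcup_{s<n}\{\sigma=s,\tau=n\}\in\mathcal F_{n-1}$. In particular, $\tau$ is a bounded stopping time.

*Scheme (S1).* Here $\Sigma_n$, $\ell_n$ and $|\cdot|_n$ do not depend on $n$, and we drop the subscript. Both $M_n=n(S_n-\Sigma)$ and $L_n=\ell(M_n)$ are centered random walks with bounded step variance. By (1.1),

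$$
\mathbb E\frac{|M_\tau|^2}{\tau^2}\le\frac{C\,\mathbb E\tau}{a^2}=O(1/a). \tag{B.3}
$$

Conditioning on $\mathcal F_\sigma$ and subtracting $\mathbb EL_\sigma/t=0$ gives

$$
\Big|\mathbb E\frac{L_\tau}{\tau}\Big|=\Big|\mathbb E\Big[L_\sigma\Big(\frac1\tau-\frac1t\Big)\Big]\Big|\le\frac C{a^2}\big\{\mathbb E\sigma\cdot\mathbb E(\tau-t)^2\big\}^{1/2}=O(1/a). \tag{B.4}
$$

These are the two required bounds.

*Scheme (S2).* The event $\{\tau=n\}$ is independent of $S_n$. Hence $\mathbb E\Lambda_\tau=0$, and Lemma 3 gives $\mathbb E\Delta_\tau^2\le\max_{n\in J}\mathbb E\Delta_n^2=O(1/a)$.

The last two schemes reduce to (B.3) and (B.4), applied to the stream $(X_{i,\nu})_{i\ge1}$ for one nonrandom $\nu$. From now on, $M_n=\sum_{i\le n}(X_{i,\nu}X_{i,\nu}^\top-\Sigma_\nu)$ and $L_n=\ell_\nu(M_n)$.

*Scheme (S3).* Since $\Sigma_n$ is a principal submatrix of $\Sigma_{n+1}$, the bounded sequences $f_j(\Sigma_n)$ and $\operatorname{tr}\Sigma_n$ are nondecreasing in $n$. For each $j$ their ratio converges, and by (AN4) it stays at distance at least $g_0$ from $\eta$. So the bounded sequence $k_n$ is eventually equal to a constant $k$.

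For such $n$, let $\pi:\mathbb R^{p_{n+1}}\to\mathbb R^{p_n}$ delete the added coordinates. Let $\Pi$ be a rank-$k$ projection whose range contains that of $\pi P_{n+1}$. Then

$$
\|(I-\Pi)X_{i,n}\|^2\le\|X_{i,n}-\pi P_{n+1}X_{i,n+1}\|^2\le\|(I-P_{n+1})X_{i,n+1}\|^2.
$$

By (B.1), the left side has mean at least $\xi_n+\frac\gamma2\|\Pi-P_n\|_F^2$. The right side has mean $\xi_{n+1}\le\xi_n$. Thus $\Pi=P_n$, and equality holds almost surely. So $\|(I-P_n)X_{i,n}\|^2$ does not depend on $n$ once $n$ is large.

Take $\nu=\max J$. For $n\in J$ we now have $n\Lambda_n=L_n$. Moreover, $n(S_n-\Sigma_n)$ is a submatrix of $M_n$, so $n\Delta_n\le|M_n|_\nu$. Hence (B.3) and (B.4) give the required bounds.

*Scheme (S4).* Pad the samples indexed by $J$ to a common dimension, which only adds zero eigenvalues, and take $\nu=n_0$. Lemma 2, applied at $\Sigma_\nu$, shows that (B.2) also holds with $\Delta_n$ and $\Lambda_n$ redefined as $|S_n-\Sigma_\nu|_\nu$ and $\ell_\nu(S_n-\Sigma_\nu)$. Write

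$$
n(S_n-\Sigma_\nu)=M_n+B_n,\qquad B_n=\sum_{i\le n}\big(X_{i,n}X_{i,n}^\top-X_{i,\nu}X_{i,\nu}^\top\big).
$$

We have $|xx^\top-yy^\top|_\nu\le\sqrt2\,\|x-y\|(\|x\|+\|y\|)$. By (S4) and Cauchy–Schwarz, the i.i.d. terms of $B_n$ have mean squared norm $O(a^{-2})$, uniformly for $n\in J$. Therefore

$$
\max_{n\in J}|\mathbb EB_n|_\nu=O(1),\qquad \sum_{n\in J}\mathbb E|B_n-\mathbb EB_n|_\nu^2=O(1).
$$

It follows that $\mathbb E|B_\tau/\tau|_\nu^2=O(a^{-2})$. Combining this with (B.3) and (B.4) completes the proof. ∎
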